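# Ordering Vectors for Cyclic Symmetries: Bit Size and the Prime Factors of the Group Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman's fundamental domain keeps those solutions of a symmetric binary program that maximize a linear function on their orbit. We ask how many bits the coefficients of this function need if exactly one binary $r\times k$ matrix is to survive from each orbit of a group of column permutations. For the symmetric group the answer is $r\pm O(\log rk)$. For the cyclic group it depends on the factorization of $k$. If $k$ is a prime power, $O(r\log^2k)$ bits suffice. If $k$ is divisible by two fixed distinct primes and $r$ is at least a large constant times $\log k$, then $\Omega(rk)$ bits are necessary, so the bit length of the lexicographic weights is optimal up to a constant factor. For such $r$, the same lower bound holds for every abelian group that acts regularly on the columns and has two distinct subgroups of bounded prime order.

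## 1 Introduction

A periodic scheduling problem with $r$ tasks and $k$ time slots is often modeled by a binary $r\times k$ matrix, and rotating the columns turns each schedule into an equivalent one. Friedman [2] removes such copies by choosing an *ordering vector* $c$ and requiring that no symmetric image of a solution have a larger $c$-value. For rotations this takes only $k-1$ inequalities. The cost lies in the coefficients: the universal choice $c=(2^{n-1},\dots,2,1)$, where $n=rk$, has entries of up to $n$ bits.

Some of this cost is unavoidable. Friedman gives a lower bound of roughly $r/k^2$ bits for both the symmetric and the cyclic group [2, Theorem 6]. We know of no improvement on this bound or, for the cyclic group, on the universal vector.

In this paper we ask *which column symmetries can be broken completely by a short ordering vector*. We obtain the following bounds, where $p<q$ denote the two smallest prime factors of $k$ and logarithms are binary.

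| Group | Sufficient bits, all $r$ | Necessary bits |
|---|---|---|
| $S_k$ | $r+\log k$ | $r-\log r-2$ |
| $Z_k$, $k$ a prime power | $O(r\log^2k)$ | $\Omega(r\log k)$, for $k=\ell^a$ with $\ell$ fixed, $a\ge2$ and $r\ge C_\ell\log k$ |
| $Z_k$, other $k$ | $\min\{n,\ \frac{n}{pq}\,\mathrm{polylog}\,k\}$ | $\frac{n}{4pq^2}$, for $r\ge28q\log n$ |

For example, let $r$ be a large constant times $\log k$. If $k$ is a power of two, $O(\log^3n)$ bits suffice. If $k$ is a multiple of six, at least $n/48$ bits are needed. In the second case the cyclic group is exponentially more expensive than the symmetric group that contains it.

Most later work on large coefficients keeps the lexicographic order and changes how it is enforced. Kaibel and Pfetsch [6] describe orbitopes under packing and partitioning constraints. Hojny and Pfetsch [4] use exponentially many inequalities with coefficients $0,\pm1$, and van Doornmalen and Hojny [7] propagate the order for cyclic groups. Coefficient lower bounds are known for formulations of lexicographic constraints (see [3, Section 1]), but they do not cover other choices of representatives. Verschae, Villagra and von Niederhäusern [9] place Friedman's construction among Dirichlet domains and generalize it. We keep the construction and let the order vary.

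Our upper bounds use the checksum of Varshamov and Tenengolts [8], whose behavior under rotation is classical. We combine checksums by stacking weight functions, as is usual for isolation problems [1]. (Hoza [5] proves a lower bound on the weights in a different isolation problem.) Our lower bounds use the pigeonhole argument of Siegel's lemma. That argument readily gives two rotations of equal value. The difficulty is to make the tie occur at the *maximum* of the orbit.

Section 2 fixes notation and Section 3 treats the symmetric group. Section 4 constructs short vectors for cyclic groups. Section 5 gives a method for producing ties, which Section 6 applies to products of groups. Section 7 lists what remains open.

## 2 Group Actions and Complete Ordering Vectors

Let a group $G$ permute the columns of $r\times k$ matrices, $k\ge2$. The fundamental domain of $c$ is
$$F_c=\{x\in[0,1]^{r\times k}\mid \langle c,x\rangle\ge\langle c,gx\rangle\ \ \forall g\in G\}.$$
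Call $c$ *complete* if $F_c$ contains exactly one point of each orbit of binary matrices. This is the sense in which the word "minimal" is used in the introduction and Theorem 6 of [2]. Define
$$b(G,r)=\min\{\log\|c\|_\infty \mid c\text{ integral and complete}\}.$$
The universal vector gives $b(G,r)<n$. Adding a constant to all entries does not change $F_c$, so requiring $c\ge0$ costs at most one more bit.

Outside Section 3, $G$ is an abelian group of order $k$, written additively, and its elements index the columns. A row $x_i$ is then a function on $G$, and the action is $(\tau_gx_i)(s)=x_i(s-g)$. For a subgroup $K$, let $P_K$ be the average of $\tau_g$ over $g\in K$. These operators are orthogonal projections, they commute with shifts, and $P_AP_B=P_{A+B}$.

**Lemma 1.** *Let $f_1,\dots,f_m$ be linear forms with integer coefficients, and let $R_j=\|f_j\|_1+1$. There is an integral $c$ with $\|c\|_\infty<\prod_jR_j$ that orders binary matrices lexicographically by $(f_1(x),\dots,f_m(x))$.*

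Proof: Take $c=\sum_j\big(\prod_{i>j}R_i\big)f_j$. Two values of $f_i$ on binary matrices differ by at most $R_i-1$. So the terms after the $j$th change the sum by at most $\prod_{i>j}R_i-1$. The norm bound follows from the same telescoping sum. □

## 3 The Symmetric Group

For the full symmetric group, a tie between two columns can always be extended to a tie at the maximum.

**Theorem 1.** *For all $r\ge1$ and $k\ge2$, we have $r-\log r-2\le b(S_k,r)<r+\log k$.*

Proof: The standard choice $c_{ij}=(k-j)2^{r-i}$ sorts the columns as binary numbers. It is complete by the rearrangement inequality.

Conversely, let $c$ be complete, with columns $c^1,\dots,c^k$. Suppose that distinct $\xi,\eta\in\{0,1\}^r$ satisfy $\langle c^1-c^2,\xi-\eta\rangle=0$. We use assignment duality with the potential
$$\varphi(z)=\max\{\langle c^1,z-\xi\rangle,\ \langle c^2,z-\xi\rangle\}.$$
For $j=1,2$, both $\xi$ and $\eta$ maximize $\langle c^j,z\rangle-\varphi(z)$ over $z\in\{0,1\}^r$. For $j\ge3$, let $x^j$ be any maximizer of this expression. The sum of $\varphi$ over the columns is constant on an orbit. Hence $(\xi,\eta,x^3,\dots,x^k)$ and $(\eta,\xi,x^3,\dots,x^k)$ both lie in $F_c$, a contradiction.

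So $c^1-c^2$ has $2^r$ distinct subset sums, which forces $2^r\le2r\|c\|_\infty+1$. □

## 4 Short Ordering Vectors for Cyclic Groups

Let $G=Z_k$. For a divisor $d>1$ of $k$, put $h_d=k/d$. The *moment* of a row $u$ on the coset $s+\langle h_d\rangle$ is
$$M_{s,d}(u)=\sum_{j=0}^{d-1}(2j-d+1)\,u(s+jh_d).$$
Its coefficients sum to zero, and $\|M_{s,d}\|_1+1\le d^2$.

**Lemma 2.** *Let $u$ be binary and nonconstant on $s+\langle h_d\rangle$. If $g$ has order $d$, then $M_{s,d}(\tau_gu)\ne M_{s,d}(u)$.*

Proof: Write $g=mh_d$ with $\gcd(m,d)=1$, and let $u$ have $\nu$ ones on the coset, so $0<\nu<d$. The shift preserves $\nu$. It changes $\sum_jj\,u(s+jh_d)$ by $m\nu\not\equiv0\pmod d$. □

Using a moment on every coset would be far too costly. Instead, we let the maximization move a nonconstant coset to a known place.

**Theorem 2.** *If $k=\ell^a$ with $\ell$ prime, then $b(Z_k,r)\le r(a+1)\log k$.*

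Proof: Let $C_j$ be the subgroup of order $\ell^j$. Apply Lemma 1 to the forms $M_{0,\ell^j}(x_i)$ for $1\le j\le a$ and $1\le i\le r$, ordered first by $j$ and then by $i$. This gives $\|c\|_\infty<\prod_j\ell^{2jr}=k^{r(a+1)}$.

Let $x\in F_c$ be binary and let $\tau_gx\ne x$. We must show that some form distinguishes $x$ from $\tau_gx$.

Let $(j,i)$ be the first pair for which $x_i$ is not $C_j$-invariant. All earlier forms vanish on the orbit of $x$. By Lemma 2 the form $(j,i)$ does not vanish on the whole orbit, and its sum over all shifts is zero. Its maximum on the orbit is therefore positive, and this maximum is attained at $x$. So $x_i$ is nonconstant on $C_j$ itself.

Since $x$ is $C_{j-1}$-invariant, $g$ has order $\ell^{j'}$ with $j'\ge j$. Then $x_i$ is nonconstant on $C_{j'}\supseteq C_j$, and by Lemma 2 the form $(j',i)$ distinguishes $x$ from $\tau_gx$. □

For example, $r=1$ and $k=4$ give $c=9(-1,0,1,0)+(-3,-1,1,3)$. For $r=1$ and $k=1024$, the theorem gives $b\le110$, against $1023$ for the universal vector.

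When $k$ has several prime factors, the maximization must expose a nonconstant coset for each of them at once. We arrange this with mixed differences.

**Theorem 3.** *Suppose $k$ has $\omega\ge2$ distinct prime factors, of which $p<q$ are the smallest. Then*
$$b(Z_k,r)=O\Big(\frac{n}{pq}\,\omega^3\log k\Big).$$
*In particular, $b(Z_{pq},r)=O(r\log pq)$.*

Proof: Write $s^{(\ell)}$ for the component of $s$ in the Sylow $\ell$-subgroup. For a power $e>1$ of $\ell$ dividing $k$, let $\Delta_eu(s)=u(s)-u(s+h_e)$. Also fix a set $T_e\ni0$ of representatives for the cosets of $\langle h_e\rangle$ in the Sylow $\ell$-subgroup. For any divisor $d$ of $k$, let $\Delta_d$ be the product of the $\Delta_e$ over the prime powers $e$ exactly dividing $d$.

Let $U_\ell$ be the set of $s$ with $s^{(\ell)}\in T_e\cup\{h_e\}$ for some power $e>1$ of $\ell$ dividing $k$. If $\ell^a$ exactly divides $k$, the density of $U_\ell$ is at most $\frac1{\ell-1}+\frac a{\ell^a}\le\frac3\ell$. Put $V_\ell=\bigcup_{\ell'\ne\ell}U_{\ell'}$. This set contains $0$ and is invariant under the Sylow $\ell$-subgroup.

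Apply Lemma 1 to the following three lists, in this order.

1. The forms $(\Delta_dx_i)(0)$ for divisors $d>1$. They are ordered by decreasing number of distinct prime factors of $d$, then by increasing $d$, then by $i$.
2. In each row, a moment on each coset of each subgroup whose order has at least two distinct prime factors.
3. In each row, and for each prime power $e=\ell^j>1$ dividing $k$, a moment on each coset of $\langle h_e\rangle$ contained in $V_\ell$.

Each form costs at most $2\log k$ bits. The first list has at most $4n/(pq)$ forms, because $k$ has at most $4k/(pq)$ divisors. The second has at most $\binom\omega2(\omega+1)n/(pq)$, because $\sum_{m\mid k}1/m\le\omega+1$. The third has at most $n\sum_{\ell\ne\ell'}\frac2\ell\cdot\frac3{\ell'}\le6\omega^2n/(pq)$. This gives the stated size.

Suppose $x\in F_c$ is binary, $\tau_gx\ne x$, and no form distinguishes the two. By Lemma 2 and the second list, $g$ has prime power order $e=\ell^j$. By the third list, every row of $x$ is constant on each coset of $\langle h_e\rangle$ in $V_\ell$. Thus $w=\Delta_ex$ is nonzero but vanishes on $V_\ell$.

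Let $(d,i)$ be the first pair with $\Delta_dx_i\ne0$. The earlier forms vanish on the orbit, and the row $\Delta_dx_i$ sums to zero. Maximality of $x$ therefore gives $(\Delta_dx_i)(0)>0$. Write $d=e'd'$, where $e'\ge1$ is a power of $\ell$ and $\ell\nmid d'$.

If $1<e'\le e$, then $\Delta_{e'}x_i$ vanishes on $V_\ell$. But $(\Delta_dx_i)(0)$ is a signed sum of values of $\Delta_{e'}x_i$ at subset sums of the $h_f$, where $f$ runs over the prime powers exactly dividing $d'$. All these points lie in $V_\ell$, a contradiction.

Otherwise $ed'$ precedes $d$, so $\Delta_{d'}w=\Delta_{ed'}x=0$. We remove the factors of $\Delta_{d'}$ one at a time. Suppose $\Delta_f\Delta_{d''}w=0$, where $f$ is a power of a prime $\ell'\neq\ell$ not dividing $d''$. Then $\Delta_{d''}w$ is $h_f$-invariant. It vanishes wherever $s^{(\ell')}\in T_f$, because $w$ does and $\Delta_{d''}$ leaves that component unchanged. Hence $\Delta_{d''}w=0$. In the end $w=0$, again a contradiction. □

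## 5 Ties at the Maximum

To produce a tie we divide the rows into two sets. The first set makes every shift outside a subgroup $B$ lose a definite amount. The second set makes the shifts in $B$ tie, while disturbing the others by no more than that amount. The first set is built from level sets.

**Lemma 3.** *Let $u:G\to\mathbb R$ satisfy $|u(s)-u(s')|\ge t>0$. Then $u$ has an upper level set that contains exactly one of $s,s'$ and whose indicator $y$ satisfies $\langle u,y-\tau_gy\rangle\ge t/k$ whenever $\tau_gy\ne y$.*

Proof: Between $u(s)$ and $u(s')$, two consecutive values of $u$ differ by at least $t/k$. Cut there. Any other set of the same size exchanges points above this gap for points below it. □

**Lemma 4.** *Let $A,B$ be subgroups of $G$ and let $H=A+B$, with $[H:A]=q$ prime. Let $c$ be integral and complete, and put $W=\|c\|_\infty$ and $v_i=P_Ac_i-P_Hc_i$. Let $J$ be a set of rows and let $\mu,\theta\ge0$. Assume the following.*

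*(i) Some binary $B$-invariant matrix $y$ vanishes on the rows in $J$ and satisfies $\langle c,y-\tau_gy\rangle\ge\mu$ for all $g\notin B$.*

*(ii) For each $i\in J$ there are a set $E_i\subseteq G$, consisting of one $A$-coset from each $H$-coset, and a shift-invariant family $\mathcal S_i$ of $H$-invariant binary rows, such that*
$$|\langle v_i,\tau_g((w-w')1_{E_i})\rangle|\le\theta\mu\qquad\forall\,w,w'\in\mathcal S_i,\ g\in G.$$

*Then*
$$\prod_{i\in J}|\mathcal S_i|\le k\,(5rkW)^{q-1}(r\theta+1)^{k/|A|}.$$

Proof: Let $\mathcal S$ consist of the matrices whose row $i$ lies in $\mathcal S_i$ for $i\in J$ and is zero otherwise. This family is shift-invariant, so at least $|\mathcal S|/k$ of its members lie in $F_c$.

For $w\in\mathcal S$, let $w^E$ have rows $w_i1_{E_i}$ for $i\in J$ and zero rows elsewhere. It is $A$-invariant, and $P_Hw^E=w/q$. Define
$$\Phi_w(g)=\langle c,\tau_g(w^E-w/q)\rangle=\sum_{i\in J}\langle v_i,\tau_g(w_i1_{E_i})\rangle .$$
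We record two pieces of information about $\Phi_w$.

First, $q\Phi_w(g)$ is an integer of absolute value at most $2rkW$. The function $\Phi_w$ is constant on cosets of $A$ and sums to zero over $H$. So its restriction to $H$ has at most $(5rkW)^{q-1}$ possible values.

Second, by (ii), for fixed $g$ all the numbers $\Phi_w(g)$ lie in an interval of length $r\theta\mu$. Cut this interval into at most $r\theta+1$ pieces of length at most $\mu$. For one $g$ in each coset of $A$, record the piece that contains $\Phi_w(g)$.

If the claimed inequality fails, two distinct matrices $w,w'\in\mathcal S\cap F_c$ have the same record. Then $\Phi_w=\Phi_{w'}$ on $H$, and $|\Phi_w-\Phi_{w'}|\le\mu$ everywhere. Consider
$$x=y+w'+w^E-(w')^E.$$
This matrix is binary: for $i\in J$, its row $i$ equals $w_i$ on $E_i$ and $w_i'$ elsewhere. We have
$$\langle c,\tau_gx\rangle=\langle c,\tau_gy\rangle+\tfrac1q\langle c,\tau_gw\rangle+\big(1-\tfrac1q\big)\langle c,\tau_gw'\rangle+\Phi_w(g)-\Phi_{w'}(g).$$
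For $g\in B$ this equals $\langle c,x\rangle$. For $g\notin B$, compare with $g=0$. The first term drops by at least $\mu$, the next two do not increase, and the final difference rises by at most $\mu$. So $\tau_gx\in F_c$ for every $g\in B$.

Finally, choose a row with $w_i\ne w_i'$. Then $x_i$ is $A$-invariant but not $H$-invariant, so it is not $B$-invariant. This contradicts completeness. □

As a first application, Theorem 2 is within a factor $O(\log k)$ of optimal for higher powers of a fixed prime, once $r$ exceeds a large multiple of $\log k$.

**Theorem 4.** *If $k=\ell^a$ with $\ell$ prime and $a\ge2$, then*
$$b(Z_k,r)\ge\Big\lfloor\frac a2\Big\rfloor\Big(\frac{r-1}{2\ell}-6\log n\Big).$$

Proof: Let $c$ be integral and complete, with $W=\|c\|_\infty$. Put $m=\lfloor a/2\rfloor$, $\rho=(r-1)/\ell$ and $\lambda=\log n$. We may assume $\rho\ge2$. Since $\log5n\le3\lambda$, we may also assume $\log(5nW)\le m\rho$, as otherwise the bound holds.

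With $C_j$ as in Theorem 2, let $\sigma_j=\max_i\|P_{C_{j-1}}c_i-P_{C_j}c_i\|_\infty$. If $\sigma_j=0$, then every value on the orbit of a matrix with stabilizer $C_{j-1}$ is attained at least twice. Hence $\sigma_j\ne0$, and integrality gives $1/k\le\sigma_j\le2W$.

Fix $j\le m$ and a row $i$ attaining $\sigma_{j+1}$. On some coset of $C_{j+1}$, two values of $P_{C_j}c_i$ differ by at least $\sigma_{j+1}$. Lemma 3 gives a binary row $y_i$ that is $C_j$-invariant but not $C_{j+1}$-invariant, so its stabilizer is $C_j$.

Apply Lemma 4 with $A=C_{j-1}$, $B=H=C_j$ and $\mu=\sigma_{j+1}/k$, where $J$ consists of the other rows. Take arbitrary admissible sets $E$, and let each family contain all $C_j$-invariant binary rows. Condition (ii) holds with $\theta=k^2\sigma_j/\sigma_{j+1}$. Writing $N=k/\ell^j\ge2^m\ge2m$, we obtain
$$\rho\le\frac{\log(5nW)}{N}+\log(r\theta+1)\le\frac\rho2+\log(r\theta+1).$$
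Thus $r\theta\ge1$, and $\log(\sigma_j/\sigma_{j+1})\ge\rho/2-\log(2rk^2)\ge\rho/2-3\lambda$. Summing over $j\le m$ gives $\log(2kW)\ge m(\rho/2-3\lambda)$, which implies the theorem. □

## 6 Products of Groups

A cyclic group of prime power order has a single minimal subgroup, and the vector of Theorem 2 gives its highest priority to that subgroup. Every other nontrivial abelian group contains a product of two subgroups of prime order. We show that whichever of the two receives priority can be used to force a tie in the other.

**Theorem 5.** *Let $G$ be abelian of order $k$, with distinct subgroups $A$ and $B$ of prime orders $p$ and $q$ (possibly equal). Let $Q=\max(p,q)$. Then*
$$b(G,r)\ge\frac{k\,(r-14Q\log n)}{2pq\,(Q-1)}.$$

Proof: We may assume that the right side is positive. Let $c$ be integral and complete. Put $W=\|c\|_\infty$, $H=A+B$, $N=k/(pq)$ and $L=\lfloor\log k\rfloor$. For each row define
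$$u_i=P_Bc_i-P_Hc_i,\qquad \alpha_i=\min_{g\notin B}\|u_i-\tau_gu_i\|_\infty,$$
$$v_i=P_Ac_i-P_Hc_i,\qquad \beta_i=\min_{g\notin A}\|v_i-\tau_gv_i\|_\infty.$$
The statement is symmetric in $A$ and $B$. So we may assume that the $L$th largest $\alpha_i$, which we call $t$, is at least the $L$th largest $\beta_i$. Choose a set $I$ of $L$ rows with $\alpha_i\ge t$. Let $J$ consist of the rows outside $I$ with $\beta_i\le t$. Then $|J|\ge r-2L$. We verify the conditions of Lemma 4 with $\mu=t/(2k)$ and $\theta=2k^3$.

*Condition (i).* If $t=0$, take $y=0$. Otherwise, note that $u_i=(\mathrm{id}-P_A)P_Bc_i$. For $i\in I$ and $g\notin B$, this gives
$$\|P_Bc_i-\tau_gP_Bc_i\|_\infty\ge t/2 .$$
Start with $y=0$ and fill the rows of $I$ one at a time. As long as some $g\notin B$ fixes $y$, take an unused $i\in I$ and apply Lemma 3 to $P_Bc_i$. This gives a $B$-invariant row $y_i$ that is not fixed by $g$.

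Each step replaces the stabilizer of $y$ by a proper subgroup containing $B$. So the stabilizer equals $B$ after at most $L$ steps. Since $\langle c_i,\tau_gy_i\rangle=\langle P_Bc_i,\tau_gy_i\rangle$, no row gains under any shift, and a row that is moved loses at least $\mu$. This proves (i).

*Condition (ii).* Fix $i\in J$, let $g_i\notin A$ attain $\beta_i$, and put $K=A+\langle g_i\rangle$. Since $v_i$ is $A$-invariant, the triangle inequality gives $\|v_i-\tau_hv_i\|_\infty\le kt$ for all $h\in K$. Therefore
$$\|v_i-P_Kv_i\|_\infty\le kt.$$
We choose $E_i$ and $\mathcal S_i$, with $|\mathcal S_i|\ge2^{N/2}$, so that each $z=(w-w')1_{E_i}$ with $w,w'\in\mathcal S_i$ satisfies $\langle P_Kv_i,\tau_gz\rangle=0$ for all $g$. It then follows that $|\langle v_i,\tau_gz\rangle|\le k^2t=\theta\mu$.

If $B\subseteq K$, then $H\subseteq K$ and so $P_Kv_i=0$. Take any admissible $E_i$, and let $\mathcal S_i$ contain all $2^N$ binary $H$-invariant rows.

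Otherwise $K\cap B=\{0\}$. Let $E_i$ consist of one $K$-coset from each coset of $K+B$. This set is $A$-invariant and meets each $B$-coset exactly once, so it contains exactly one $A$-coset from each $H$-coset.

Put $m=[K+B:H]=[K:A]\ge2$. Let $\mathcal S_i$ consist of the $H$-invariant binary rows that equal $1$ on exactly $\lfloor m/2\rfloor$ of the $H$-cosets in each coset of $K+B$. This family is shift-invariant, and
$$|\mathcal S_i|=\binom m{\lfloor m/2\rfloor}^{N/m}\ge2^{N/2}.$$
Each member has sum $p\lfloor m/2\rfloor$ on every $K$-coset. Since $E_i$ is a union of $K$-cosets, $P_Kz=0$, as required.

Lemma 4 now gives
$$\tfrac12(r-2L)N\le\log k+(q-1)\log(5nW)+qN\log(3rk^3).$$
Put $\lambda=\log n$. Since $k\ge4$, we have $\log5n\le3\lambda$ and $\log(3rk^3)\le4\lambda$. Also $L\le\log k\le\lambda$ and $N\ge1$. Dividing by $N/2$ yields
$$r\le14q\lambda+\frac{2(q-1)}N\log W,$$
and the theorem follows from $q\le Q$. □

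For instance, if $6\mid k$ then $b(Z_k,r)\ge k(r-42\log n)/24$. Together with Theorem 2 and the universal vector, Theorem 5 gives a dichotomy.

**Corollary 1.** *For every $Q$ there is a constant $C$ with the following property. Let $G$ be abelian of order $k\ge2$, let all prime factors of $k$ be at most $Q$, and let $r\ge C\log k$. If $G$ is cyclic of prime power order, then $b(G,r)=O(r\log^2k)$. Otherwise $b(G,r)=\Theta(rk)$, with constants depending only on $Q$.*

Friedman [2, Section 5] observes that the fundamental domains of two commuting actions cannot in general just be intersected. The obstruction is also quantitative. Let $k=2^a3^{a'}$ with both factors of order $\sqrt k$, and let $r\ge C\log k$. Each Sylow subgroup acts on the $n$ variables as a column rotation on a matrix with $O(r\sqrt k)$ rows. By Theorem 2, each of them alone needs only $O(r\sqrt k\log^2k)$ bits. Their product needs $\Omega(rk)$.

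## 7 Conclusions

We have determined the bit size of complete ordering vectors for the symmetric group up to an additive logarithmic term. For regular abelian actions with bounded prime factors and at least logarithmically many rows, we have determined it up to a constant factor, except for cyclic groups of prime power order. Those groups admit explicit, much shorter vectors, and for them a factor $O(\log k)$ remains between our bounds.

Two other gaps remain. First, when the second smallest prime factor $q$ of $k$ is large, Theorems 3 and 5 differ by a factor of about $q$. Second, Theorems 4 and 5 say nothing when $r$ is much smaller than $\log k$. In particular, we do not know whether a single row of length $6^a$ needs linearly many bits, although a row of length $2^a$ needs only $O(a^2)$.

Finally, our lower bounds concern the whole binary cube. The constraints of a particular integer program may allow shorter vectors, while the upper bounds hold for every invariant feasible set.

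## References

1. S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. In *Proc. STOC*, pages 754–763, 2016.
2. E. J. Friedman. Fundamental domains for integer programs with symmetries. In *Proc. COCOA*, LNCS 4616, pages 146–153, 2007.
3. C. Hojny, A. Jäger, M. E. Pfetsch, and J. Verschae. The impact of symmetry handling for the stable set problem via Schreier-Sims cuts. arXiv:2311.06085.
4. C. Hojny and M. E. Pfetsch. Polytopes associated with symmetry handling. *Mathematical Programming*, 175:197–240, 2019.
5. W. M. Hoza. Deterministic, oblivious isolation for space-bounded computation requires large weights. ECCC Report TR26-124, 2026.
6. V. Kaibel and M. E. Pfetsch. Packing and partitioning orbitopes. *Mathematical Programming*, 114:1–36, 2008.
7. J. van Doornmalen and C. Hojny. Efficient propagation techniques for handling cyclic symmetries in binary programs. arXiv:2203.00992.
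8. R. R. Varshamov and G. M. Tenengolts. Codes which correct single asymmetric errors. *Avtomatika i Telemekhanika*, 26(2):288–292, 1965.
9. J. Verschae, M. Villagra, and L. von Niederhäusern. On the geometry of symmetry breaking inequalities. *Mathematical Programming*, 197:693–719, 2023.
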